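# Reserve-Push: Robust Asynchronous Averaging and Personalized Optimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study push-sum with running sums, the averaging protocol behind PARS-Push and related methods for optimization over directed networks with idle agents, delays, and message losses. Its known worst-case convergence bounds are exponential in the number of agents and in the length of the outages. We propose Reserve-Push, in which every agent holds back three quarters of its initial weight and pushes only the surplus. We prove that, under every schedule, the averaging error contracts by a constant factor every $\mathcal O(K^2/\beta^3)$ epochs. Here $K$ is an averaged mixing time of the fault-free network, $\beta$ measures its balance, and an epoch is a period in which all surplus is delivered and passed on. Agents never wait or acknowledge, no bound on delays, losses, or relative speeds is needed, and the exponent of $K$ is tight. Consequently, decentralized multi-step MAML reaches its network-independent rates after a polynomial transient, for both strongly convex and non-convex objectives.

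## 1. Introduction

In decentralized optimization, $n$ agents exchange messages with their neighbors to solve

$$\min_{\mathbf z\in\mathbb R^d}F(\mathbf z):=\frac1n\sum_{i=1}^nF_i(\mathbf z),\tag{1}$$

where only agent $i$ can sample gradients of $F_i$. In personalized learning, $F_i$ is the loss of agent $i$ after a few local gradient steps, as in Model-Agnostic Meta-Learning (MAML) (Finn et al., 2017).

On directed networks, the standard tool for (1) is push-sum (Kempe et al., 2003). Hadjicostis et al. (2016) made it tolerate message losses by transmitting running sums. Spiridonoff et al. (2020) added delays and asynchrony, and proved an asymptotically network-independent rate for strongly convex problems. They left the length of the transient period open. PARS-Push (Anonymous) extends their method to multi-step MAML and, when all agents are awake in every round, to non-convex losses.

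These guarantees rest on an averaging bound with a time constant of about $n^{6n\Gamma_s}$, where $\Gamma_s$ bounds the time between deliveries on a link. The analyses of Tian et al. (2020) and Assran & Rabbat (2021) also bound entries of long matrix products, and have exponential constants. So does the recent protocol of Liang et al. (2026), which uses identifiers and covers time-varying graphs. Olshevsky et al. (2018) allow outages to grow, but only logarithmically in time. For random losses, Gerencsér & Szemerédi (2026) relate the rate to a gap between Lyapunov exponents.

If agents may wait, they can simulate a synchronous protocol by routing acknowledgments or by repeating each message for a known number of rounds (cf. Awerbuch, 1985). Such simulations can be faster than the bounds proved here. Our subject is the setting of the running-sum literature, where agents act whenever they wake up and know nothing about the schedule. We are not aware of an earlier polynomial worst-case bound for a protocol of this kind on directed networks. Our contributions are the following:

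- We propose Reserve-Push, which changes one line of robust push-sum and adds no messages or memory.
- We prove that it averages exactly under every schedule in which all agents and links work infinitely often. It needs $\mathcal O(K^2\beta^{-3}\log(1/\varepsilon))$ epochs, however long and irregular the epochs are. The dependence on $K$ is attained on the directed ring.
- We obtain polynomial transient times for (1), including multi-step MAML. The non-convex result allows idle agents.

Tsianos et al. (2012) observed in practice that push-sum weights can become very small, and suggested suspending transmissions when they do. This is the closest precursor of the reserve known to us. Our analysis uses the standard weighted variance as a Lyapunov function (Nedić & Liu, 2017), the link between averaged mixing and hitting large sets (Peres & Sousi, 2015), and a level-set iteration in the manner of De Giorgi (1957).

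Section 2 gives the setup, and Section 3 describes the algorithm. Section 4 states the results, Section 5 works out two examples, and Section 6 concludes. All proofs are in the appendices.

## 2. Problem Setup

**Personalization via Multi-Step MAML:** Let $\tilde f_i(\mathbf z,\mathcal D)$ be the average of a loss $\ell(\mathbf z,\cdot)$ over a batch $\mathcal D$ drawn from agent $i$'s distribution. Given a budget $u\ge0$, a stepsize $\alpha$, and independent batches $\vartheta=(\mathcal D_0,\dots,\mathcal D_u)$, define

$$\mathbf w_0=\mathbf z,\qquad \mathbf w_{r+1}=\mathbf w_r-\alpha\nabla\tilde f_i(\mathbf w_r,\mathcal D_r),\qquad \tilde F_i(\mathbf z,\vartheta)=\tilde f_i(\mathbf w_u,\mathcal D_u).$$

The personalized problem is (1) with $F_i=\mathbb E_\vartheta\tilde F_i(\cdot,\vartheta)$. The case $u=0$ is ordinary stochastic optimization.

**Communication Network Model:** Let $\mathcal G=([n],\mathcal E)$ be a static, strongly connected digraph with $n\ge2$. Let $P$ be an irreducible row-stochastic matrix whose off-diagonal entries are supported on $\mathcal E$. Agent $i$ addresses a fraction $P_{ij}$ of whatever it pushes to agent $j$. The usual choice is *equal splitting* among $i$ and its out-neighbors.

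Agent $i$ has an initial weight $b_i>0$, with $\sum_ib_i=n$. The default is $b_i=1$. We write $b(A)=\sum_{i\in A}b_i$.

**Assumption 1.** *The integer $K\ge1$ and the number $\beta\in(0,1]$ satisfy*

$$\frac1K\sum_{k=0}^{K-1}[P^k]_{ij}\ge\beta\,\frac{b_j}{n}\qquad\text{for all }i,j\in[n].$$

Such a pair always exists. It describes the fault-free network, and the agents need not know it. The next assumption is the model of Spiridonoff et al. (2020) and PARS-Push. We use it only for optimization.

**Assumption 2.** *Each agent wakes up at least once in any $\Gamma_w$ consecutive rounds. Each link loses at most $\Gamma_f$ consecutive messages, and delivered messages take at most $\Gamma_d$ rounds. The schedule is fixed independently of the sampled data.*

Throughout, $c$ and $C$ denote positive universal constants.

## 3. Reserve-Push Algorithm

Agent $i$ stores a vector $\mathbf x_i$, a weight $y_i$, and the estimate $\mathbf z_i=\mathbf x_i/y_i$. It also stores the running sum $\boldsymbol\phi_i\in\mathbb R^{d+1}$ of what it has pushed, and the latest running sum $\boldsymbol\rho_{ij}$ received from each in-neighbor $j$.

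**Algorithm 1** Reserve-Push

1. **Initialize** $\mathbf x_i$, $y_i=b_i$, $\mathbf z_i=\mathbf x_i/y_i$, $\kappa_i=-1$, and $\boldsymbol\phi_i=\boldsymbol\rho_{ij}=\mathbf 0$.
2. **Whenever** agent $i$ wakes up, in round $t$, it performs Lines 3–9.
3. $\eta_i(t):=\sum_{r=\kappa_i+1}^t\theta(r)$, then $\kappa_i:=t$.
4. Sample $\vartheta$ and set $\mathbf x_i:=\mathbf x_i-\eta_i(t)\nabla\tilde F_i(\mathbf z_i,\vartheta)$.
5. $e:=y_i-\frac34b_i$ and $\mathbf p:=e\cdot(\mathbf x_i/y_i,\,1)$.
6. $\boldsymbol\phi_i:=\boldsymbol\phi_i+\mathbf p$ and $(\mathbf x_i,y_i):=(\mathbf x_i,y_i)-(1-P_{ii})\mathbf p$.
7. Send $\boldsymbol\phi_i$, with a local sequence number, to all out-neighbors.
8. For each in-neighbor $j$ whose newest delivered message $\boldsymbol\phi_j$ is newer than $\boldsymbol\rho_{ij}$, add $P_{ji}(\boldsymbol\phi_j-\boldsymbol\rho_{ij})$ to $(\mathbf x_i,y_i)$ and set $\boldsymbol\rho_{ij}:=\boldsymbol\phi_j$.
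9. $\mathbf z_i:=\mathbf x_i/y_i$.

With equal splitting and $b_i=1$, taking $e:=y_i$ in Line 5 recovers the iterates of PARS-Push. For averaging, Lines 3–4 are omitted and no common clock is used.

**Dynamics of the Update Rule:** Because of the running sums, the content of a lost message arrives with the next successful one. We can therefore describe the state by a finite set of *atoms* $a$, each with a weight $w_a$, a value $\mathbf z_a$, and a site $s(a)\in[n]$.

Agent $i$ is an atom with weight $y_i\ge\frac34b_i$ and site $i$. Its *surplus* is $y_i-\frac34b_i$. All other atoms are *packets* in transit. The site of a packet is its addressee, and its surplus is its whole weight. The total weight is $n$ and the total surplus is $n/4$.

An execution of the averaging protocol is a sequence of events of two kinds:

- **Push.** Agent $i$, with surplus $e$, gives up weight $P_{ij}e$ to a new packet with value $\mathbf z_i$ and site $j$, for each $j\ne i$. We say that it pushes surplus $e$ at value $\mathbf z_i$.
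- **Reception.** A packet $(w,\mathbf z')$ merges with its addressee $(y,\mathbf z)$. The agent's weight becomes $y+w$, and its value becomes $(y\mathbf z+w\mathbf z')/(y+w)$.

Both events preserve $\bar{\mathbf z}=\frac1n\sum_aw_a\mathbf z_a$, the average of the initial vectors $\mathbf x_i$. Define the *energy*

$$E=\sum_aw_a\|\mathbf z_a-\bar{\mathbf z}\|^2\ \ge\ \frac34\sum_ib_i\|\mathbf z_i-\bar{\mathbf z}\|^2.\tag{2}$$

A push preserves $E$. A reception lowers it by $\frac{yw}{y+w}\|\mathbf z-\mathbf z'\|^2$, which we call its *dissipation*.

A *block* is a finite sequence of consecutive events. An **epoch** is a block in which every agent pushes, and every packet present at the start is received and then followed by a push of its addressee. If every agent wakes up infinitely often and every link delivers infinitely many messages, the execution splits into infinitely many epochs.

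Under Assumption 2, any

$$\Gamma:=\Gamma_w(\Gamma_f+3)+\Gamma_d$$

consecutive rounds form an epoch. Indeed, a successful message leaves within $\Gamma_w(\Gamma_f+1)$ rounds and arrives within $\Gamma_d$ more. Two wake-ups of the receiver then suffice.

## 4. Convergence Results

◇ **Averaging:** We first relate $(K,\beta)$ to familiar quantities. Let $\pi$ be the stationary distribution of $P$, and let $\beta_0=\min_jn\pi_j/b_j$. Let $t_{\rm hit}$ be the largest expected hitting time. For aperiodic $P$, let $t_\infty$ be the first time from which $|[P^k]_{ij}/\pi_j-1|\le1/2$ for all $i,j$.

**Lemma 1.** *Assumption 1 holds with $(K,\beta)=(2t_\infty,\beta_0/4)$ and with $(K,\beta)=(\lceil2t_{\rm hit}\rceil,\beta_0/2)$. Moreover, for $b_i=1$:*

*(a) if all in-degrees equal the corresponding out-degrees, equal splitting allows $K=2n(|\mathcal E|+n)$ and $\beta=n/(|\mathcal E|+n)$;*

*(b) every strongly connected digraph supports a matrix $P$ with $K=4n^3$ and $\beta=1/2$.*

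**Theorem 1 (Averaging under arbitrary schedules).** *Let Assumption 1 hold. Starting from any state with energy $E_0$, the energy after any $k$ epochs of the averaging protocol satisfies*

$$E\le2\exp\left(-\frac{c\,\beta^3k}{K^2}\right)E_0.$$

The statement is deterministic, so the schedule may be chosen by an adversary who sees the whole state. Within an epoch, some agents may act arbitrarily more often than others.

If $P$ is doubly stochastic and $b_i=1$, the time constant is $\mathcal O(t_\infty^2)$ epochs. This is $\mathcal O(\log^2n)$ on expanders. The same $\mathcal O(t_\infty^2)$ bound holds for every aperiodic $P$ if the initial weights are within a constant factor of $n\pi$. With equal splitting and $b_i=1$, however, $\beta_0$ can be exponentially small on unbalanced digraphs. One should then change $b$, or change $P$ as in Lemma 1(b).

The reserve gives each agent inertia, so changing its value dissipates energy. The difficulty is that this cost tends to zero as the traffic through the agent grows, and the traffic in an epoch is unbounded. The key step, Lemma 4, shows that a constant fraction of the agents nevertheless stay below a level near the median, and a constant fraction stay above a nearby level. Since surplus follows a random walk, it keeps meeting these agents.

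We now turn to optimization. We take $b_i=1$ and a common initial point $\mathbf z_0$, and write $\mathbf z_i(t)$ for the estimate at the start of round $t$.

**Assumption 3.** *Each $F_i$ is $L$-smooth, and $F$ is bounded below. Given the past, the stochastic gradients in a round are independent and unbiased, with variance at most $\sigma^2$.*

With $c\le1/2$ as in Theorem 1, and a heterogeneity level $\zeta$ specified below, set

$$\tau:=\frac{2\Gamma K^2}{c\,\beta^3},\qquad\Lambda:=\Gamma_w\tau\,(\sigma^2+\tau\zeta^2).$$

◇ **Smooth & Strongly Convex Functions:** We assume strong convexity of $F$ directly and do not require bounded gradients.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $F$ be $\mu$-strongly convex with minimizer $\mathbf z^*$. Put $\chi=L/\mu$ and $\zeta^2=\frac1n\sum_i\|\nabla F_i(\mathbf z^*)\|^2$. If $\theta(t)=\frac8{\mu(t+t_0)}$ with $t_0\ge C\chi^2\tau\sqrt{\Gamma_w}$, then for all $T\ge1$,*

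$$\frac1n\sum_i\mathbb E\|\mathbf z_i(T)-\mathbf z^*\|^2=\mathcal O\left(\frac{\Gamma_w\sigma^2}{\mu^2nT}+\frac{\chi^2\Lambda/\mu^2+t_0^2\|\mathbf z_0-\mathbf z^*\|^2}{T^2}\right).$$

◇ **Smooth & Non-Convex Functions:** Here we keep the stepsize of PARS-Push, which uses no information about the graph or the schedule beyond $n$.

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose $\frac1n\sum_i\|\nabla F_i(\mathbf z)-\nabla F(\mathbf z)\|^2\le\zeta^2$ for all $\mathbf z$. Put $\Delta=F(\mathbf z_0)-\inf F$. If $\theta(t)=\frac{\sqrt n}{L\sqrt T}$ and $T\ge Cn\Gamma_w\tau^2$, then*

$$\frac1{nT}\sum_{t<T}\sum_i\mathbb E\|\nabla F(\mathbf z_i(t))\|^2=\mathcal O\left(\frac{L\Delta+\Gamma_w\sigma^2}{\sqrt{nT}}+\frac{n\Lambda}{T}\right).$$

In both theorems, $\mathcal O$ hides only universal constants. For fixed problem parameters with $\sigma>0$, the network-independent term dominates after $\mathcal O(n\tau^2)$ rounds in Theorem 2, with the smallest admissible $t_0$, and after $\mathcal O(n^3\tau^4)$ rounds in Theorem 3.

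Assumption 2 is needed only up to round $T$. Thus, for a fixed network and fixed $\Gamma_w$, Theorem 3 keeps its leading term under delays and outages of length $o(T^{1/4})$. Independent message losses at any fixed rate below one give $\Gamma_f=\mathcal O(\log(nT))$ with high probability, and so are covered as well.

For multi-step MAML, suppose that $\ell$ is bounded below and $L_\ell$-smooth, with gradients bounded by $G$ and $H$-Lipschitz Hessians. Lemma 3 of the PARS-Push paper and its proof show that $F_i$ is smooth with constant $(L_\ell+\alpha uGH)(1+\alpha L_\ell)^{2u}$, and that $\|\nabla\tilde F_i\|\le(1+\alpha L_\ell)^uG$. Theorem 3 therefore applies for every $u$ and $\alpha$, with $\sigma=\zeta=(1+\alpha L_\ell)^uG$.

## 5. Examples

**Theorem 1 fails without the reserve.** Take two agents with equal splitting and $b_i=1$. In epoch $k$, each agent pushes $g_k$ times, and then all packets are received. This happens when all messages but the last are lost.

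Without the reserve, the agents nearly swap their values, and $\mathbf z_1-\mathbf z_2$ is multiplied by $-(1-2^{1-g_k})$. For $g_k=\Gamma_f+1$, convergence takes $\Omega(2^{\Gamma_f})$ epochs. For $g_k=\lceil2\log_2(k+2)\rceil$, the agents never agree. With the reserve, the multiplier is $(1+2^{-g_k})/2\le3/4$.

**The exponent of $K$ is tight.** Take the directed ring with equal splitting and $b_i=1$. Here $t_{\rm hit}=2(n-1)$, so we may take $K=4(n-1)$ and $\beta=1/2$. Let each epoch consist of one push by every agent, followed by all receptions. The update is then $\mathbf z_i\mapsto\frac78\mathbf z_i+\frac18\mathbf z_{i-1}$. It multiplies the energy of the first Fourier mode by

$$1-\tfrac7{32}\left(1-\cos\tfrac{2\pi}n\right)=1-\Theta(K^{-2}).$$

On the ring, the worst schedule therefore needs the same order of epochs as this synchronous one.

## 6. Conclusions

A fixed reserve makes running-sum averaging converge under every fair schedule, at a rate per epoch controlled by the fault-free network. This gives polynomial transient times for robust asynchronous optimization and for its personalized version.

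The guarantees concern the modified protocol. The optimization results retain the common round counter of PARS-Push. The universal constants in our proof are large, and we do not claim that the exponent of $\beta$ is optimal. It would be useful to let the reserves adapt to $\pi$ during the run.

## References

Anonymous. PARS-Push: Personalized, asynchronous and robust decentralized optimization. Manuscript.

Assran, M. and Rabbat, M. Asynchronous gradient push. *IEEE Transactions on Automatic Control*, 2021.

Awerbuch, B. Complexity of network synchronization. *Journal of the ACM*, 1985.

De Giorgi, E. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino*, 1957.

Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*, 2017.

Gerencsér, B. and Szemerédi, L. Convergence rate analysis of ratio consensus algorithms with column-allowable matrices. *arXiv:2605.28455*, 2026.

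Hadjicostis, C., Vaidya, N., and Domínguez-García, A. Robust distributed average consensus via exchange of running sums. *IEEE Transactions on Automatic Control*, 2016.

Kempe, D., Dobra, A., and Gehrke, J. Gossip-based computation of aggregate information. In *FOCS*, 2003.

Liang, L., Song, Y., and Yuan, K. Decentralized optimization over time-varying row-stochastic digraphs. *arXiv:2512.24483*, 2026.

Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.

Nedić, A. and Liu, J. On convergence rate of weighted-averaging dynamics for consensus problems. *IEEE Transactions on Automatic Control*, 2017.

Olshevsky, A., Paschalidis, I., and Spiridonoff, A. Fully asynchronous push-sum with growing intercommunication intervals. *arXiv:1802.08634*, 2018.

Peres, Y. and Sousi, P. Mixing times are hitting times of large sets. *Journal of Theoretical Probability*, 2015.

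Spiridonoff, A., Olshevsky, A., and Paschalidis, I. Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions. *Journal of Machine Learning Research*, 21(58), 2020.

Tian, Y., Sun, Y., and Scutari, G. Achieving linear convergence in distributed asynchronous multiagent optimization. *IEEE Transactions on Automatic Control*, 2020.

Tsianos, K., Lawlor, S., and Rabbat, M. Consensus-based distributed optimization: Practical issues and applications in large-scale machine learning. In *Allerton Conference*, 2012.

## A. Proof of Lemma 1

For $K=2t_\infty$, half of the terms in Assumption 1 are at least $\pi_j/2$. This gives the first pair.

Let $f(i)$ be the expected time to hit $j$ from $i$. The mean return time to $j$ is $1/\pi_j$, so $(I-P)f=\mathbf 1-\mathbf 1_{\{j\}}/\pi_j$. Multiplying by $P^k$ and summing gives

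$$K-\frac1{\pi_j}\sum_{k<K}[P^k]_{ij}=f(i)-(P^Kf)(i)\le t_{\rm hit}.$$

Hence $\beta=\beta_0/2$ works for every $K\ge2t_{\rm hit}$.

The return-time identity at $i$ also shows that the expected time from $j$ to $i$ is at most $1/(\pi_iP_{ij})$. Suppose that $\pi_iP_{ij}\ge1/W$ on the edges of a strongly connected spanning subgraph. The triangle inequality along reversed paths then gives $t_{\rm hit}\le nW$.

In case (a), $\pi_i=(d_i+1)/(|\mathcal E|+n)$, where $d_i\ge1$ is the out-degree. So $W=|\mathcal E|+n$ and $\beta_0\ge2n/W$.

In case (b), take the union of an in-tree and an out-tree with a common root. Choose a simple cycle through each of its at most $2n$ edges, and let $P$ be the average of the corresponding permutation matrices. Then $\pi$ is uniform, $\beta_0=1$, and $W=2n^2$ works. ∎

## B. Proof of Theorem 1

For a given sequence of events, the weights do not depend on the values, and the energy is a sum over coordinates. We may therefore take the values to be scalars. Put $h:=K/\beta\ge1$. In a sum over pushes, $e$ denotes the surplus pushed and $z$ its value.

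**Lemma 2 (Inertia).** *Suppose that, during a block, agent $i$ pushes total surplus $q$ and its receptions dissipate $D'$. Then the net change $\Delta z_i$ of its value satisfies*

$$b_i|\Delta z_i|\le\sqrt{2(b_i+q)D'}.$$

*Proof.* A reception changes $z_i$ by $w(z'-z)/(y+w)$. The square of this change equals the dissipation times $\frac1y-\frac1{y+w}$.

Initially $1/y_i\le\frac4{3b_i}$, and a push of surplus $e$ raises $1/y_i$ by at most $\frac{16e}{9b_i^2}$. The decrements of $1/y_i$ therefore sum to at most $2(b_i+q)/b_i^2$. Cauchy–Schwarz finishes the proof. ∎

We use the following observation. Suppose that $\varphi(z)+\gamma z^2$ is convex, with $\gamma\ge0$. A push preserves $\sum_aw_a\varphi(z_a)$. A reception lowers $\sum_aw_az_a^2$ by exactly its dissipation. Jensen's inequality thus shows that

$$\text{a reception raises }\textstyle\sum_aw_a\varphi(z_a)\text{ by at most }\gamma\text{ times its dissipation.}\tag{3}$$

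**Lemma 3 (Transport).** *Let $\varphi\ge0$ be as above, and let $b(A)\ge n/8$. Consider a block with dissipation $D'$ in which $\varphi(z_i)=0$ whenever an agent $i\in A$ pushes. Then*

$$\sum_{\rm pushes}e\,\varphi(z)\le4h\Big(\sum_aw_a\varphi(z_a)+\gamma D'\Big),$$

*where the sum on the right is taken at the start of the block.*

*Proof.* Let $\bar P=\frac1K\sum_{k<K}P^k$ and

$$\omega=\frac1K\sum_{k<K}\sum_{l<k}P^l\mathbf 1_{A^c}.$$

Then $0\le\omega\le K/2$ and $(I-P)\omega=\bar P\mathbf 1_A-\mathbf 1_A$. By Assumption 1, this vector is at least $\beta/8$ outside $A$.

Consider the nonnegative quantity $W=\sum_aw_a\,\omega(s(a))\,\varphi(z_a)$. A push by agent $i$ changes it by

$$-e\,\varphi(z_i)\,[(I-P)\omega](i)\le-\tfrac\beta8\,e\,\varphi(z_i),$$

where both sides vanish if $i\in A$. A reception merges two atoms with the same site. By (3), it raises $W$ by at most $\gamma K/2$ times its dissipation. Initially $W\le\frac K2\sum_aw_a\varphi(z_a)$, and summing over the block proves the claim. ∎

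The next lemma places no restriction on the number of events.

**Lemma 4 (Anchors).** *Consider a block with dissipation $D$. Let $m$ be a weighted median of the atoms' values at its start, and put $r=\sqrt{hD/n}$ and $C_1=2008$. There is a set $A$ with $b(A)\ge n/8$ whose agents have values at most $m+C_1r$ throughout the block.*

*Proof.* If $D=0$, no agent's value changes. The agents above $m$ have total weight at most $n/2$, and hence $b$-measure at most $2n/3$. The remaining agents form $A$. Assume now that $D>0$.

For $\delta>0$, let $\varphi_{\lambda,\delta}$ equal $0$ below $\lambda$, equal $1$ above $\lambda+\delta$, and equal $1-(1-(z-\lambda)/\delta)^2$ in between. The function $\varphi_{\lambda,\delta}(z)+z^2/\delta^2$ is convex.

*Step 1: many agents are low at each moment.* Apply (3) to $\varphi_{m,4r}$. At every moment, the atoms with value at least $m+4r$ have total weight at most

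$$\frac n2+\frac D{16r^2}\le\frac{9n}{16}.$$

Since $y_i\ge\frac34b_i$, we have at every moment

$$b\big(\{i:z_i\le m+4r\}\big)\ge n/4.\tag{4}$$

This set changes with time. It remains to find a set that stays low throughout.

*Step 2: an inequality between levels.* Let $Q(\lambda)$ be the total surplus pushed at values greater than $\lambda$ during the block. Fix $\lambda\ge m+4r$ and $\delta>0$, and divide the block into phases as follows.

The *pool* of a phase consists of the agents with value at most $\lambda$ at its start. By (4), it has $b$-measure at least $n/4$. A pool member *escapes* when its value first exceeds $\lambda+\delta$. The phase is completed by the reception at which the escaped agents first reach $b$-measure $n/8$ or more. The next phase starts immediately. There are $M\ge0$ completed phases and one last incomplete phase, possibly empty.

We first bound $M$. For each escape in a completed phase, consider the interval from the agent's last preceding state with value at most $\lambda$ to the escape. Its value rises by more than $\delta$ over this interval, and all its pushes there have value greater than $\lambda$. Intervals belonging to the same agent are disjoint.

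Let $U\ge Mn/8$ be the sum of $b_i$ over all these escapes. Lemma 2 and Cauchy–Schwarz give

$$U\delta\le\sqrt{2\,(U+Q(\lambda))\,D}.$$

Solving this quadratic inequality yields $U\le2D/\delta^2+\sqrt{2Q(\lambda)D}/\delta$. Therefore

$$Mn\le\frac{16D}{\delta^2}+\frac{12\sqrt{Q(\lambda)D}}{\delta}.\tag{5}$$

In each phase, pool members of $b$-measure at least $n/8$ stay at or below $\lambda+\delta$ during all the pushes. For a completed phase, take those that have not escaped before its final event, which is a reception. Apply Lemma 3 to each phase with $\varphi_{\lambda+\delta,\delta}$ and add the results:

$$Q(\lambda+2\delta)\le4h\left((M+1)n+\frac D{\delta^2}\right).$$

Insert (5), and use $h\ge1$, $h^2D=hnr^2$, and $48x\sqrt Q\le Q/8+4608x^2$. We obtain

$$Q(\lambda+2\delta)\le\frac18Q(\lambda)+\left(4+4676\,\frac{r^2}{\delta^2}\right)hn.\tag{6}$$

*Step 3: iteration.* Let $\lambda_k=m+4r(1+2^{-k})$ for $k\ge0$. Taking $\lambda=\lambda_{k+1}$ and $\delta=2^{-k}r$ in (6) gives

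$$Q(\lambda_k)\le\tfrac18Q(\lambda_{k+1})+4680\cdot4^khn.$$

The block is finite, so $Q$ is bounded and $8^{-k}Q(\lambda_k)\to0$. Hence

$$Q(m+8r)\le4680\,hn\sum_{k\ge0}2^{-k}\le10^4hn.$$

Finally, use (5) with $\lambda=m+8r$ and $\delta=2000r$. Since $\sqrt{hnD}=nr$, it gives $M\le4\cdot10^{-6}+0.6<1$. No phase is completed, and the pool members that never escape form the required set. ∎

**Lemma 5 (Throughput).** *Let $N$ be a multiple of $K$. During any $N$ consecutive epochs, each agent $j$ pushes total surplus at least $\beta Nb_j/4$.*

*Proof.* Place a token on an atom chosen with probability proportional to its surplus. When the token is at agent $i$ and $i$ pushes, it stays with probability $P_{ii}$ and enters the new packet for $l\ne i$ with probability $P_{il}$. When its packet is received, it joins the receiving agent.

By induction over events, the token occupies each atom with probability $4/n$ times that atom's surplus. The surplus pushed by $j$ is therefore $n/4$ times the expected number of pushes at $j$ that involve the token.

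The token takes part in at least one push in every epoch. The sites of its first $N$ pushes form a Markov chain with transition matrix $P$. By Assumption 1, this chain visits $j$ at least $N\beta b_j/n$ times in expectation. ∎

**Proof of Theorem 1.** Set $N=K\lceil512/\beta^2\rceil$ and $q=\beta N/4$, so that $128h\le q\le129h$. Consider a block of $2N$ epochs with initial energy $E_0$ and dissipation $D$. We show that $D\ge c_0E_0/h$ for a universal $c_0>0$.

Take $m$ and $r$ from Lemma 4, and define the 1-Lipschitz function

$$\psi(z)=(|z-m|-C_1r)_+.$$

Apply Lemma 3 to the convex function $(z-m-C_1r)_+^2$ with the set from Lemma 4. Do the same with all values negated, and add the two bounds:

$$S:=\sum_{\rm pushes}e\,\psi(z)^2\le4h\sum_aw_a(z_a-m)^2\le8hE_0.\tag{7}$$

The last inequality holds because a median minimizes the mean absolute deviation, so $|m-\bar z|\le\sqrt{E_0/n}$.

One of the first $N$ epochs contributes at most $S/N$ to $S$. Let $t$ be its starting moment. We bound the energy at $t$, treating surplus and reserves separately.

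*Surplus.* Cut each agent's events in this epoch into runs, each consisting of zero or more receptions followed by one push. Assign the agent to its first run. Assign each packet present at $t$ to the run in which it is received. These runs exist by the definition of an epoch.

If a run ends by pushing surplus $e$ at value $z$, the atoms assigned to it have total surplus at most $e$. The dissipation of the run is the sum of $w(z'-z)^2$ over the atoms $(w,z')$ that it merges, including the agent. Writing $e_a$ for the surplus of atom $a$ at time $t$, we get

$$\sum_ae_a\,\psi(z_a(t))^2\le\frac{2S}N+2D.\tag{8}$$

*Reserves.* Let $S_i$ and $D_i$ be agent $i$'s contributions to $S$ and $D$. At least $N$ epochs follow $t$, so by Lemma 5 agent $i$ pushes surplus at least $qb_i$ after $t$.

Consider its pushes after $t$, up to and including the one at which this total is first reached. One of them has $\psi(z)^2\le S_i/(qb_i)$. Between $t$ and that push, the agent pushes less than $qb_i$. Lemma 2 therefore gives

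$$b_i\,\psi(z_i(t))^2\le\frac{2S_i}q+4(1+q)D_i.\tag{9}$$

Sum (9) over $i$ and combine it with (7), (8), and $q\le N$:

$$\begin{aligned}E_0-D&\le\sum_aw_a(t)\,(z_a(t)-m)^2\\&\le2C_1^2nr^2+2\sum_aw_a(t)\,\psi(z_a(t))^2\\&\le(2C_1^2h+12+8q)D+\frac{64h}qE_0.\end{aligned}$$

The last term is at most $E_0/2$, and $q\le129h$. Hence $D\ge c_0E_0/h$, where we may take $c_0\le1/2$.

Every $2N$ epochs thus multiply the energy by at most $1-c_0/h$, and the energy never increases. Since $2Nh\le1026K^2/\beta^3$, the theorem follows. ∎

## C. Proof of Theorems 2 and 3

We use a virtual iterate, in the spirit of Mania et al. (2017). Let $\boldsymbol\xi_i(t)$ be the gradient noise of agent $i$, and set $\eta_i(t)=0$ when the agent is idle. Define $\mathbf v(0)=\mathbf z_0$ and

$$\mathbf v(t+1)=\mathbf v(t)-\frac{\theta(t)}n\sum_i\nabla F_i(\mathbf z_i(t))-\frac1n\sum_i\eta_i(t)\boldsymbol\xi_i(t).\tag{10}$$

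Write

$$R_t=\frac1n\sum_i\mathbb E\|\mathbf z_i(t)-\mathbf v(t)\|^2,\quad G_t=\frac1n\sum_i\mathbb E\|\nabla F_i(\mathbf z_i(t))\|^2,\quad\nu_t=\frac{\sigma^2}{n^2}\sum_i\eta_i(t)^2.$$

The last term of (10) has conditional mean zero and variance at most $\nu_t$. The average gradient in (10) differs from $\nabla F(\mathbf v(t))$ by at most $L^2R_t$ in mean square.

Suppose agent $i$ wakes up in round $s$, and its previous wake-up was in round $\kappa$ (or $\kappa=-1$). Then

$$\mathbf z_i(r)=\mathbf z_i(s)\ \text{ for }\kappa<r\le s,\qquad\eta_i(s)^2\le\Gamma_w\sum_{\kappa<r\le s}\theta(r)^2.\tag{11}$$

**Lemma 6.** *Under Assumptions 1–3, for any deterministic positive stepsizes,*

$$R_t\le C\Gamma_w\sum_{r<t}e^{-(t-r)/\tau}\,\theta(r)^2\,(\sigma^2+\tau G_r).$$

*Proof.* Let $\bar{\mathbf z}(t)$ be the weighted mean of all atoms, and let $\kappa_i$ be agent $i$'s last wake-up before round $t$. By (11),

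$$\bar{\mathbf z}(t)-\mathbf v(t)=\frac1n\sum_i\sum_{\kappa_i<r<t}\theta(r)\nabla F_i(\mathbf z_i(r)).$$

Its mean square is at most $\Gamma_w\sum_{t-\Gamma_w<r<t}\theta(r)^2G_r$. This is within the claimed bound, because $\Gamma_w\le\tau$. By (2), it remains to bound $\mathbb EE(t)/n$, where $E(t)$ is the energy at the start of round $t$.

The weights are deterministic, and communication acts linearly on the values. The vector of deviations $(\mathbf z_a(t)-\bar{\mathbf z}(t))_a$ is therefore a sum, over $s<t$, of deterministic linear images of the gradient steps of round $s$.

Adding vectors $\mathbf p_i$ to the $\mathbf x_i$ of a zero state creates energy at most $\frac43\sum_i\|\mathbf p_i\|^2$. By Theorem 1, the communication in rounds $s,\dots,t-1$ multiplies this energy by at most $4e^{-2(t-s)/\tau}$.

Split each gradient into its conditional mean and its noise. The noise contributions of different rounds are orthogonal in mean square. For the means, use the triangle inequality, Cauchy–Schwarz, and $\sum_{k\ge1}e^{-k/\tau}\le\tau$. This gives

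$$\mathbb EE(t)\le C\sum_{s<t}e^{-(t-s)/\tau}\sum_i\eta_i(s)^2\left(\sigma^2+\tau\,\mathbb E\|\nabla F_i(\mathbf z_i(s))\|^2\right).$$

Now apply (11). Replacing $s$ by $r$ in the exponential costs at most a factor $e$, since $s-r\le\Gamma_w\le\tau$. ∎

**Proof of Theorem 2.** Put $s_t=t+t_0$ and $A_t=\mathbb E\|\mathbf v(t)-\mathbf z^*\|^2$. The condition on $t_0$ ensures $\theta(t)\le1/L$ and $t_0\ge4\tau$. An exact gradient step then contracts distances to $\mathbf z^*$ by the factor $1-\mu\theta(t)$. By (10) and convexity of the square,

$$A_{t+1}\le\left(1-\frac8{s_t}\right)A_t+\frac{8\chi^2}{s_t}R_t+\nu_t.$$

Multiply by $s_{t+1}^3$ and use $s_{t+1}^3(1-8/s_t)\le s_t^3-5s_t^2$. Sum over $t$, bounding the noise terms by (11) and $\Gamma_w\le t_0$:

$$s_T^3A_T+5\sum_{t<T}s_t^2A_t\le t_0^3A_0+C\chi^2\sum_{t<T}s_t^2R_t+\frac{C\Gamma_w\sigma^2s_T^2}{\mu^2n}.\tag{12}$$

We have $G_r\le3\zeta^2+3L^2(A_r+R_r)$ and $(s_t/s_r)^2\le e^{(t-r)/(2\tau)}$ for $r\le t$. Lemma 6 thus gives

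$$s_t^2R_t\le\frac{C\Lambda}{\mu^2}+\frac{\varepsilon t_0^2}{\chi^2}\sum_{r<t}p_{t-r}(A_r+R_r).\tag{13}$$

Here $p_k=e^{-k/(2\tau)}/(2\tau)$ satisfies $\sum_{k\ge1}p_k\le1$. The number $\varepsilon=C\Gamma_w\tau^2\chi^4/t_0^2$ can be made smaller than any universal constant by the condition on $t_0$.

Summing (13), using $t_0\le s_r$, and absorbing the $R_r$ terms gives

$$\chi^2\sum_{t<T}s_t^2R_t\le\frac{C\chi^2\Lambda T}{\mu^2}+2\varepsilon\sum_{t<T}s_t^2A_t.$$

For small $\varepsilon$, the last sum is absorbed by the left side of (12). Hence, for every $T\ge0$,

$$A_T\le\frac{t_0^3A_0}{s_T^3}+\frac{C\chi^2\Lambda}{\mu^2s_T^2}+\frac{C\Gamma_w\sigma^2}{\mu^2ns_T}.\tag{14}$$

Next take the maximum of (13) over $t\le T$, absorb the $R_r$ terms again, and use (14):

$$s_T^2R_T\le\frac{C\Lambda}{\mu^2}+t_0^2\max_{r\le T}A_r\le C\left(\frac{\chi^2\Lambda}{\mu^2}+t_0^2A_0+\frac{t_0\Gamma_w\sigma^2}{\mu^2n}\right).$$

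The quantity in the theorem is at most $2A_T+2R_T$, and $s_T\ge\max\{T,t_0\}$. The claim follows. ∎

**Proof of Theorem 3.** Put $X=\sum_{t<T}\mathbb E\|\nabla F(\mathbf v(t))\|^2$ and $Y=L^2\sum_{t<T}R_t$. We have

$$G_t\le2\zeta^2+2\,\mathbb E\|\nabla F(\mathbf v(t))\|^2+2L^2R_t.$$

Summing Lemma 6 and using $\theta^2L^2=n/T$ gives

$$Y\le Cn\Lambda+\frac{Cn\Gamma_w\tau^2}T(X+Y).$$

The lower bound on $T$ then implies $Y\le Cn\Lambda+X/2$. It also implies $\theta L\le1$, so smoothness and (10) yield

$$\mathbb EF(\mathbf v(t+1))\le\mathbb EF(\mathbf v(t))-\frac\theta2\,\mathbb E\|\nabla F(\mathbf v(t))\|^2+\frac\theta2L^2R_t+\frac L2\nu_t.$$

By (11), $\sum_{t<T}\nu_t\le\Gamma_w\theta^2\sigma^2T/n$. Summing over $t$ therefore gives

$$X\le\frac{2\Delta}\theta+Y+\frac{L\theta\Gamma_w\sigma^2T}n.$$

Combining the two inequalities,

$$X+Y\le C\left(\frac\Delta\theta+\frac{L\theta\Gamma_w\sigma^2T}n+n\Lambda\right).$$

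The quantity in the theorem is at most $2(X+Y)/T$. Substituting $\theta=\sqrt n/(L\sqrt T)$ completes the proof. ∎
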